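\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\gap}{\operatorname{gap}}

\title{Nested Removal of Strictly Dominated Strategies\\ in Generic Bounded Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an infinite game, the iterated removal of strictly dominated strategies can stop too early if dominating strategies must come from those still in play (the nested procedure) rather than from the original game (the universal procedure). We determine how common this failure is among bounded games under the supremum norm, for dominance by pure strategies. Fix any elimination rule that consults payoffs only to learn which strategies are dominated, such as removing all of them in every round. In an open and dense set of games, the two procedures generate the same transfinite sequence under that rule, the outcome is non-empty, and small changes in payoffs do not alter the sequence. The sets of players and strategies are arbitrary. If strategy sets have at most the cardinality of the continuum, then in an open and dense set of games either the universal outcome is finite or the procedures agree under all orders at once. The exception cannot be dropped. Whenever two players have infinitely many strategies, there is an open set of dominance solvable games, a residual subset of which have a continuum of nested outcomes. With finitely many players, order independence is generic if and only if at most one strategy set is infinite.

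\bigskip
\noindent JEL CLASSIFICATION: C70, C72
\end{abstract}

\section{Introduction}

A strategy is strictly dominated when some other strategy beats it, so an elimination procedure has to say where that other strategy may be found. Following Crescenzi (2026), call the procedure \emph{nested} if the dominating strategy must still be in play, and \emph{universal} if it can be any strategy of the original game. The nested procedure is the usual one in textbooks, since it lets the analyst forget what has been removed. The universal procedure has better foundations. Its outcome does not depend on the order of removal, and it describes exactly the play compatible with common knowledge that nobody uses a dominated strategy (Chen, Long and Luo, 2007). In finite games nothing hangs on the choice. In infinite games the nested procedure can stop too early, and where it stops can depend on the order (Dufwenberg and Stegeman, 2002).

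How often does this happen? Compactness and upper semicontinuity rule out the failure, and Crescenzi (2026) shows that the procedures have the same outcomes exactly when every nested outcome is \emph{completely bounded}, a condition recalled below. These results do not tell us whether the known counterexamples are accidents or typical of infinite games. If they are accidents, the textbook procedure is sound far beyond compact games. If they are typical, compactness is doing essential work. We answer this question for the space of all bounded games on given strategy sets, with the supremum norm. The answer depends on whether the order of removal is fixed before or after the payoffs are.

To see what is involved, take the standard example of one player who picks $x\in(0,1)$ and earns $x$. The universal procedure removes everything, whereas the nested one can stop at any singleton. Now add a bonus $\varepsilon$ to one strategy above $1-\varepsilon/2$. This strategy beats all others by at least $\varepsilon/2$, and the discrepancy disappears for every nearby payoff function. With several players, such a repair changes which strategies survive, and hence what is dominated in the next round. There may be transfinitely many rounds, and one margin has to serve for all of them. Rounding payoffs to finitely many values does make the procedures agree. But rounding creates ties, and the slightest further perturbation can turn them into new infinite chains of dominated strategies.

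Our main result (Theorem \ref{thm:rule}) is that a lasting repair is nevertheless always available. An \emph{elimination rule} decides what to remove by looking at which strategies are, and have been, dominated. For every such rule there is an open and dense set of bounded games in which the nested and universal procedures coincide round by round. In these games the outcome is non-empty, it has no spurious pure Nash equilibria, and the whole elimination sequence is locally constant in payoffs. No restriction is placed on the sets of players or strategies. One consequence concerns Example 2 of Crescenzi (2026), where the nested procedure is order independent and yet has the wrong outcome. Bounded games of that kind form a nowhere dense set.

The open and dense set depends on the rule. Can one set serve for all orders at once? Suppose that strategy sets have at most the cardinality of the continuum. Theorem \ref{thm:all} shows that it can, except where the universal outcome is \emph{finite}. The exception may look misplaced, since games with a finite outcome seem the most benign. Theorem \ref{thm:bad} shows that it is real. If two players have infinitely many strategies, there is an open ball of games in which removing all dominated strategies at each step leaves a single profile within three rounds, and yet a residual subset of the ball has a continuum of nested outcomes. Each fixed rule is therefore right in the generic game, while the generic game in this ball has many wrong orders. For finitely many players, Theorem \ref{thm:tfae} concludes that order independence is generic if and only if at most one strategy set is infinite.

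The positive results rest on a way of breaking all relevant ties in favor of survival, with a uniform margin (Lemma \ref{lem:ties}). Each strategy receives a small bonus against its own set of opponent profiles, and a small penalty that increases with its average payoff. The bonus separates strategies that tie often, and the penalty separates strategies that tie rarely. This needs infinitely many opponent profiles to remain in play. When only finitely many survive, Ramsey's theorem can be used to defeat every attempt at a repair.

\paragraph{Related work.} The closest paper is Crescenzi (2026), whose framework and two notions of equivalence we adopt. Its boundedness conditions descend from Jackson (1992). Sufficient conditions for order independence, or for the agreement of different procedures, are given by Dufwenberg and Stegeman (2002), Apt (2007), Chen, Long and Luo (2007), Luo, Qian and Qu (2020), and Manili (2026). Hsieh, Qian and Qu (2023) and Qian and Qu (2025) study a bounded variant of the nested procedure, and the latter characterize the absence of spurious equilibria. The need for transfinitely many rounds goes back to Lipman (1994). These papers give conditions on individual games. We know of no earlier result on the size of the set of games in which the procedures agree.

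Genericity with respect to uniform payoff perturbations is familiar from the theory of essential equilibria (Wu and Jiang, 1962; Carbonell-Nicolau, 2010). That theory relies on compact strategy spaces, which we do not have. Khan, Pedersen and Stinchcombe (2026) also work with bounded games on arbitrary sets, but they study finitely additive equilibria and perform elimination in finite approximations. The bonus sets in Lemma \ref{lem:ties} adapt Hausdorff's (1936) construction of independent families.

\paragraph{Paper structure.} Section \ref{sec:model} sets up the model. Section \ref{sec:results} contains the results and three examples. Section \ref{sec:borel} treats games with Borel payoffs. Section \ref{sec:disc} discusses epistemic foundations, other dominance relations, and the limits of the analysis. The longer proofs are in the Appendix.

\section{Model}\label{sec:model}

\subsection{Games, reductions and strict dominance}

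Fix a set $I$ of at least two players and a non-empty strategy set $A_i$ for each $i\in I$. These sets carry no structure and can have any cardinality. We use the axiom of choice freely. Let $A=\prod_{i\in I}A_i$. A \textbf{game} is a family $u=(u_i)_{i\in I}$ of payoff functions $u_i:A\to\mathbb R$. We write $u_i(a,y)$ for the payoff of $a\in A_i$ against $y\in A_{-i}=\prod_{j\ne i}A_j$.

The Banach space $\G$ of \textbf{bounded games} consists of those $u$ for which
\[
\|u\|=\sup\{|u_i(a,y)|: i\in I,\ a\in A_i,\ y\in A_{-i}\}
\]
is finite. A subset of an open set $\mathcal V\subseteq\G$ is \textbf{residual} in $\mathcal V$ if it contains a countable intersection of open dense subsets of $\mathcal V$. By Baire's theorem, it is then dense in $\mathcal V$.

A game $v$ is \textbf{simple} if its payoffs, taken over all players, have finitely many values. The least distance between two of these values is $\gap(v)$; we put $\gap(v)=1$ if there is only one value. Simple games are dense in $\G$, by rounding. If $\|u-v\|<\gap(v)/2$, every strict inequality between payoffs of $v$ also holds in $u$.

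A \textbf{reduction} is a family of sets $R_i\subseteq A_i$, written as the product $R=\prod_iR_i$. When $R$ is non-empty, $b\in A_i$ \textbf{dominates} $a\in A_i$ relative to $R_{-i}$ if $u_i(b,y)>u_i(a,y)$ for all $y\in R_{-i}$. Let $M_i(u,R)$ be the set of strategies in $A_i$ that no strategy in $A_i$ dominates relative to $R_{-i}$, and let $M(u,R)=\prod_iM_i(u,R)$. Note that
\begin{equation}\label{eq:mono}
M_i(u,S)\subseteq M_i(u,R)\quad\text{whenever }\emptyset\ne S\subseteq R.
\end{equation}

Let $R$ be non-empty and let $S_i\subseteq R_i$ for all $i$. We call $S$ a \textbf{universal reduction} of $R$ if, for every $i$, each strategy in $R_i\setminus S_i$ is dominated relative to $R_{-i}$ by a strategy in $A_i$. It is a \textbf{nested reduction} if the dominating strategies can be found in $R_i$. It is a \textbf{GKZ reduction}, after Gilboa, Kalai and Zemel (1990), if they can be found in $S_i$.

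\subsection{Elimination sequences and elimination rules}

A universal \textbf{elimination sequence} is a strictly decreasing sequence $\langle R^\alpha:\alpha\le\tau\rangle$, indexed by ordinals, such that:
\begin{itemize}
\item $R^0=A$, and $R^{\alpha+1}$ is a universal reduction of $R^\alpha$ for all $\alpha<\tau$;
\item $R_i^\alpha=\bigcap_{\gamma<\alpha}R_i^\gamma$ for all $i$ and all limit ordinals $\alpha\le\tau$;
\item $R^\tau$ is the first term that is empty or has no universal reduction other than itself.
\end{itemize}
The last term is the \textbf{maximal reduction}, or \textbf{outcome}, of the sequence. Nested and GKZ sequences are defined in the same way. The three classes of sequences are $\E^U(u)$, $\E^N(u)$ and $\E^{G}(u)$. A procedure is \textbf{order independent} in $u$ if all its sequences have the same outcome.

A reduction is \textbf{reachable} in $u$ if it is a term of a universal sequence. Nested and GKZ sequences can be continued to universal ones, so their terms are reachable. By \eqref{eq:mono}, a removed strategy stays dominated. Hence
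\begin{equation}\label{eq:inside}
M_i(u,R)\subseteq R_i\quad\text{whenever $R$ is reachable and non-empty.}
\end{equation}
A non-empty universal outcome $S$ satisfies $M(u,S)=S$. By \eqref{eq:mono} and induction, it is contained in every reachable reduction. Thus there is a unique universal outcome $\hat R^U(u)$, as shown by Chen, Long and Luo (2007).

We also need to speak of using the same order of removal in different games. A \textbf{history} is a list $\langle(R^\gamma,D^\gamma):\gamma\le\alpha\rangle$, where $R^\gamma$ is a reduction and the sets $D_i^\gamma\subseteq R_i^\gamma$ record the strategies found to be dominated in round $\gamma$. An \textbf{elimination rule} $\sigma$ assigns, to each history in which some $D_i^\alpha$ is non-empty, sets $E_i\subseteq D_i^\alpha$ that are not all empty.

The \textbf{nested run} $\sigma^N(u)$ is the nested sequence obtained as follows. In round $\alpha$, the set $D_i^\alpha$ consists of the strategies in $R_i^\alpha$ that are dominated relative to $R^\alpha_{-i}$ by a strategy in $R_i^\alpha$, and $R_i^{\alpha+1}=R_i^\alpha\setminus E_i$. The \textbf{universal run} $\sigma^U(u)$ is obtained by allowing dominating strategies from $A_i$ instead.

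The leading example is \textbf{maximal removal}, where $E_i=D_i^\alpha$. Other rules let players take turns, or remove only the first dominated strategy in a fixed well-ordering. Every nested sequence of a given game is the nested run of some rule.

\section{Results}\label{sec:results}

Crescenzi (2026) calls a reduction $R$ completely bounded if each dominated strategy in $R_i$ is dominated by a member of $M_i(u,R)$. This property can be destroyed by arbitrarily small changes in payoffs. We work with a strengthening that cannot.

\begin{definition}\label{def:robust}
Let $\delta>0$. A non-empty reduction $R$ is \textbf{$\delta$-bounded} in $u$ if there are sets $M_i\subseteq R_i$ such that, for all $i\in I$:
\begin{itemize}
\item[(B1)] for each $a\in A_i\setminus M_i$ there is $b\in M_i$ with $u_i(b,y)\ge u_i(a,y)+\delta$ for all $y\in R_{-i}$;
\item[(B2)] for each $a\in M_i$ and $b\in A_i\setminus\{a\}$ there is $y\in R_{-i}$ with $u_i(a,y)\ge u_i(b,y)+\delta$.
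\end{itemize}
It is \textbf{robustly bounded} if it is $\delta$-bounded for some $\delta>0$.
\end{definition}

The two conditions force $M_i=M_i(u,R)$. In a simple game $v$, every robustly bounded reduction is $\gap(v)$-bounded.

Let $\OO_\sigma$ be the set of $u\in\G$ for which all terms of $\sigma^N(u)$ are $\delta$-bounded for a common $\delta>0$. Let $\OO_*$ be the set of $u\in\G$ for which all reachable reductions are $\delta$-bounded for a common $\delta>0$.

\begin{lemma}\label{lem:open}
Let $\|u'-u\|<\delta/2$.
\begin{enumerate}
\item[1)] If $R$ is $\delta$-bounded in $u$, then it is $(\delta-2\|u'-u\|)$-bounded in $u'$, and $M(u',R)=M(u,R)$. In $u'$, the nested, universal and GKZ reductions of $R$ are the same: they are the $S$ with $M_i(u,R)\subseteq S_i\subseteq R_i$ for all $i$.
\item[2)] If the terms of $\sigma^N(u)$ before round $\alpha$ are $\delta$-bounded in $u$, then $\sigma^N(u')$ and $\sigma^U(u')$ agree with $\sigma^N(u)$ up to and including round $\alpha$. If all its terms are $\delta$-bounded, the three runs are identical.
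\item[3)] If all reachable reductions of $u$ are $\delta$-bounded, then $\E^N(u')=\E^U(u')=\E^G(u')=\E^U(u)$.
\end{enumerate}
In particular, $\OO_\sigma$ and $\OO_*$ are open.
\end{lemma}

\begin{proof}
Payoff differences change by at most $2\|u'-u\|$, so (B1) and (B2) hold in $u'$ with the same sets $M_i$ and the smaller margin. By (B2), no member of $M_i$ can be removed. By (B1), every other strategy is dominated by a member of $M_i$. This proves 1). It also shows that, at a $\delta$-bounded term $R^\gamma$, each of the three runs records $D_i^\gamma=R_i^\gamma\setminus M_i(u,R^\gamma)$. Parts 2) and 3) follow by induction on rounds.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:rule}
For every elimination rule $\sigma$, the set $\OO_\sigma$ is open and dense in $\G$. Each $u\in\OO_\sigma$ has the following properties:
\begin{enumerate}
\item[1)] $\sigma^N(u)=\sigma^U(u)$. This sequence is also a GKZ sequence, and its outcome $\hat R^U(u)$ is non-empty.
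\item[2)] $\sigma^N(u')=\sigma^N(u)$ for all $u'$ sufficiently close to $u$.
\item[3)] The restriction of $u$ to $\hat R^U(u)$ has the same pure Nash equilibria as $u$.
\end{enumerate}
\end{theorem}

\begin{proof}
Density is proved in Appendix \ref{app:rule}. Openness, 1) and 2) follow from Lemma \ref{lem:open}. For 3), no strategy of a pure equilibrium of $u$ can be the first of that profile to be removed, so the equilibrium lies in $\hat R^U(u)$. Conversely, by (B1), every deviation to a strategy outside $\hat R^U_i(u)$ is worse than some deviation inside it.
\end{proof}

By Baire's theorem, any countable list of rules can be handled simultaneously on a residual set. Another consequence is that, generically, order independence does suffice for the equivalence of outcomes.

\begin{corollary}\label{cor:oi}
The games in $\G$ in which the nested procedure is order independent, but has an outcome different from $\hat R^U(u)$, form a nowhere dense set.
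\end{corollary}

\begin{proof}
In every game of $\OO_\sigma$, one of the nested outcomes is $\hat R^U(u)$.
\end{proof}

The proof of density uses three lemmas on simple games. The first part of the next one is the elementary observation that finitely many payoff values leave no room for infinite chains of dominating strategies. The second part says that only ties stand between this observation and robust boundedness.

\begin{lemma}\label{lem:simple}
Let $v$ be simple and let $R$ be reachable in $v$.
\begin{enumerate}
\item[1)] $R$ is non-empty, and each strategy in $A_i\setminus M_i(v,R)$ is dominated relative to $R_{-i}$ by a member of $M_i(v,R)$. Consequently, $\E^N(v)=\E^U(v)$.
\item[2)] Let $w$ be simple, with $\|w-v\|<\gap(v)/2$. Suppose that for all $i$ and all distinct $a,b\in M_i(v,R)$ there is $y\in R_{-i}$ with $w_i(a,y)>w_i(b,y)$. Then $R$ is robustly bounded in $w$, and $M(w,R)=M(v,R)$.
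\end{enumerate}
\end{lemma}

\begin{proof}
Let $v$ take $m$ values. Suppose a universal sequence ends with $R_i^\tau=\emptyset$. Then every strategy of $i$ is dominated in some round before $\tau$. So there are $a_0,\dots,a_m$ such that each $a_{k+1}$ dominates $a_k$ relative to some $R_{-i}^{\gamma_k}$ with $\gamma_k<\tau$. The smallest of these finitely many sets is non-empty. Against any of its profiles, $a_0,\dots,a_m$ earn $m+1$ different payoffs, which is impossible. For the same reason, passing repeatedly to a dominating strategy relative to $R_{-i}$ leads to a member of $M_i(v,R)$. By \eqref{eq:inside}, that member is in $R_i$. This proves 1).

For 2), put $M_i=M_i(v,R)$. Strict inequalities of $v$ persist in $w$, and strict inequalities of $w$ hold with margin $\gap(w)$. So (B1) follows from 1). Condition (B2) is assumed when $b\in M_i$. If $b\notin M_i$, take $c\in M_i$ that dominates $b$. Any $y\in R_{-i}$ will do if $c=a$. Otherwise use the profile $y$ given for the pair $a,c$.
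\end{proof}

Ties among finitely many strategies are easy to break.

\begin{lemma}\label{lem:finite}
Let $v$ be simple and let $T$ be a non-empty finite reduction. There are simple games $w$ arbitrarily close to $v$ such that:
\begin{enumerate}
\item[1)] $w_i(a,y)=v_i(a,y)+c_i(a)$, where $c_i$ is positive on $T_i$ and zero elsewhere;
\item[2)] every $R$ that is reachable in $w$ and satisfies $M(w,R)\subseteq T$ is robustly bounded in $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $0<\eta<\gap(v)/(2|T|)$, and let $c_i$ take distinct values in $\{\eta,2\eta,\dots,|T|\eta\}$ on $T_i$. In $w$, distinct members of $T_i$ never earn the same payoff against the same profile. If $a,b\in M_i(w,R)$ are distinct, then $w_i(a,y)\ge w_i(b,y)$ for some $y\in R_{-i}$, and the inequality must be strict. Apply Lemma \ref{lem:simple}, part 2), with both games equal to $w$.
\end{proof}

The next lemma is the key step. It breaks ties among infinitely many strategies, in a whole family of reductions at once, without changing which strategies are dominated. A \emph{chain} is a family of sets totally ordered by inclusion.

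\begin{lemma}\label{lem:ties}
Let $v$ be simple and let $\mathcal R$ be a family of reductions reachable in $v$. Suppose that for each $i\in I$ there are an infinite cardinal $\kappa_i$, a set $K_i\subseteq A_i$ with $|K_i|\le2^{\kappa_i}$, and a non-empty chain $\mathcal C_i$ of subsets of $A_{-i}$, such that:
\begin{itemize}
\item $\mathcal C_i$ has at most $\kappa_i$ members, each of cardinality at least $\kappa_i$;
\item for each $R\in\mathcal R$, we have $M_i(v,R)\subseteq K_i$, and $R_{-i}$ contains a member of $\mathcal C_i$.
\end{itemize}
Then there are simple games $w$ arbitrarily close to $v$ in which every $R\in\mathcal R$ is robustly bounded, with $M(w,R)=M(v,R)$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:ties}.
\end{proof}

To prove Theorem \ref{thm:rule}, we apply Lemma \ref{lem:ties} for as long as every player faces enough opponent profiles. Once some player faces too few, many of her strategies are duplicates, and a further perturbation makes all but a smaller set of them dominated. Since cardinals are well-ordered, this cannot go on forever.

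We turn to the stronger requirement that all orders give the right answer.

\begin{theorem}\label{thm:all}
Suppose $|A_i|\le2^{\aleph_0}$ for all $i\in I$. There is an open and dense set $\OO\subseteq\G$ on which $\hat R^U(u)$ is non-empty, is locally constant, and is one of the nested outcomes, and such that each $u\in\OO$ satisfies at least one of the following:
\begin{enumerate}
\item[1)] $\hat R^U(u)$ is finite;
\item[2)] $\E^N(u)=\E^U(u)=\E^G(u)$.
\end{enumerate}
\end{theorem}

\begin{proof}
It is enough to find, arbitrarily close to any simple game $v$, an open ball of games with the stated properties. Let $S=\hat R^U(v)$, which is non-empty by Lemma \ref{lem:simple}.

Suppose first that every $S_{-i}$ is infinite. Every reachable reduction contains $S$. So Lemma \ref{lem:ties} applies to the family of all reachable reductions, with $\kappa_i=\aleph_0$, $K_i=A_i$ and $\mathcal C_i=\{S_{-i}\}$. The resulting game $w$ has the same undominated strategies as $v$ at each of these reductions. By induction on rounds, it has the same universal sequences. Hence $w\in\OO_*$, and Lemma \ref{lem:open} provides a ball around $w$ in which 2) and the other properties hold.

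Suppose instead that some $S_{-i}$ is finite. The strategies $a\in S_i$ induce only finitely many functions $v_i(a,\cdot)$ on $S_{-i}$. Let $T_i\subseteq S_i$ contain one strategy for each such function, and let $T_j=S_j$ for $j\ne i$. Take $w$ from Lemma \ref{lem:finite}, with $\|w-v\|<\gap(v)/2$. Then $S$ is reachable in $w$. So is $T$, because each strategy in $S_i\setminus T_i$ is dominated by its representative. Hence $S'=\hat R^U(w)$ is contained in $T$, and it is robustly bounded in $w$. By Lemma \ref{lem:simple}, some nested sequence of $w$ ends at $S'$. If $\|u-w\|<\gap(w)/2$, its steps remain nested steps in $u$, and $M(u,S')=S'$ by Lemma \ref{lem:open}. So the finite set $S'$ is both a nested outcome and the universal outcome of $u$.
\end{proof}

Alternative 1) cannot be dispensed with, even if we settle for a residual set and ask only for order independence.

\begin{theorem}\label{thm:bad}
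Suppose at least two players have infinite strategy sets. There are an open ball $\mathcal B\subseteq\G$ and a profile $a^*\in A$ such that:
\begin{enumerate}
\item[1)] in every game of $\mathcal B$, maximal removal, whether nested or universal, reaches $\{a^*\}$ within three rounds;
\item[2)] the games with at least $2^{\aleph_0}$ nested outcomes form a residual subset of $\mathcal B$.
\end{enumerate}
\end{theorem}

\begin{proof}
The ball is constructed in Example \ref{ex:bad}, and the proof is completed in Appendix \ref{app:bad}.
\end{proof}

Simple games are dense in $\mathcal B$, and they are all order independent. Theorem \ref{thm:bad} thus shows that the density of well-behaved games says little about the typical game. It also leads to a full characterization when the players are finite in number.

\begin{theorem}\label{thm:tfae}
Let $I$ be finite. The following statements are equivalent:
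\begin{enumerate}
\item[1)] At most one strategy set is infinite;
\item[2)] $\E^N(u)=\E^U(u)=\E^G(u)$ for all $u$ in an open and dense subset of $\G$;
\item[3)] The nested procedure is order independent in a residual subset of $\G$.
\end{enumerate}
\end{theorem}

\begin{proof}
$1)\Rightarrow2)$. Choose $i$ with $A_{-i}$ finite, and let $v$ be simple. Let $T_i$ contain one strategy for each function $v_i(a,\cdot)$ on $A_{-i}$, and let $T_j=A_j$ for $j\ne i$. The games $w$ of Lemma \ref{lem:finite} satisfy $M(w,A)\subseteq T$. By \eqref{eq:mono}, they belong to $\OO_*$. So $\OO_*$ is dense, and Lemma \ref{lem:open} applies.

$2)\Rightarrow3)$. The universal procedure is always order independent.

$3)\Rightarrow1)$. If 1) fails, every residual subset of $\G$ meets the residual subset of $\mathcal B$ given by Theorem \ref{thm:bad}.
\end{proof}

In generic countable games there is a simple safeguard against a wrong order: any nested sequence that ends in a finite set has the right outcome.

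\begin{corollary}\label{cor:countable}
Let $I$ be finite and let all strategy sets be countable. In a residual set of games, if a nested outcome $R$ differs from $\hat R^U(u)$, then $R$ is infinite and $\hat R^U(u)$ is finite.
\end{corollary}

\begin{proof}
Fix $i$ and a non-empty finite set $Z\subseteq A_{-i}$. Consider the games for which there are a finite $T\subseteq A_i$ and a $\delta>0$ such that each strategy outside $T$ is beaten by at least $\delta$, throughout $Z$, by a member of $T$. This set of games is open. It is dense, because in a simple game we can give a small bonus to one strategy for each payoff function on $Z$. Intersect these countably many sets with the set $\OO$ of Theorem \ref{thm:all}.

Let $u$ be in the intersection and let $R\ne\hat R^U(u)$ be a nested outcome. Then $\hat R^U(u)$ is finite by Theorem \ref{thm:all}. Also $R$ is non-empty, since it contains $\hat R^U(u)$. As $R$ is not the universal outcome, some $a\in R_i$ is dominated relative to $R_{-i}$. Suppose $R$ is finite, and take the set $T$ for $Z=R_{-i}$. By transitivity, some members of $T$ dominate $a$, and one that is maximal among them belongs to $M_i(u,R)$. By \eqref{eq:inside} it lies in $R_i$, so $R$ is not a nested outcome. This is a contradiction.
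\end{proof}

\subsection{Examples}

\begin{example}[Generic games can need many rounds]\label{ex:long}
Theorem \ref{thm:rule} does not work by cutting the elimination short. Let $\theta$ be an infinite cardinal, and let each of two players choose either an ordinal below $\theta$ or an outside option $*$. The option $*$ always pays $1$. An ordinal pays $2$ if the opponent names a smaller ordinal, and $0$ otherwise. Call this game $v$.

Under maximal removal, $R_i^\alpha=\{\xi:\alpha\le\xi<\theta\}\cup\{*\}$, and the outcome $R^\theta=\{(*,*)\}$ is $1$-bounded. Apply Lemma \ref{lem:ties} to the terms before round $\theta$, with $\kappa_i=\theta$, $K_i=A_i$ and $\mathcal C_i=\{R^\alpha_{-i}:\alpha<\theta\}$. We obtain a nearby game in $\OO_\sigma$ with the same run, where $\sigma$ is maximal removal. Hence there is a non-empty open set of games in which elimination takes exactly $\theta$ rounds.
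\end{example}

\begin{example}[Generic order dependence]\label{ex:bad}
Suppose $A_1$ and $A_2$ are infinite. Let $\mathbb N=\{1,2,\dots\}$, and let $P$ be the set of integer pairs $(m,n)$ with $0\le m<n$. Identify a subset of $A_1$ with the disjoint union $\{s,t\}\cup\mathbb N\cup P$, and a subset of $A_2$ with $\{o\}\cup P$. Call the remaining strategies of these two players \emph{spare}. We define a game $v^*$ in which the payoffs of players 1 and 2 depend only on their own two choices. Player 1's payoffs are as follows.
\[
\begin{array}{c|c|l}
 & o\text{ or spare} & (m,n)\in P\\ \hline
s & 7 & -1\\
t & 2 & 2\\
p\in P & 0 & 1\text{ if }p=(m,n),\text{ and }0\text{ otherwise}\\
x\in\mathbb N & 3 & \ell(x,m,n)\\
\text{spare} & 0 & 0
\end{array}
\qquad
\ell(x,m,n)=\begin{cases}
3&x<m\\ 4&x=m\\ -1&m<x<n\\ 5&x=n\\ 6&x>n.
\end{cases}
\]
Player 2 earns $1$ from $o$ and $0$ from a spare strategy. From $p\in P$ she earns $2$ if player 1 chooses $p$, and $0$ otherwise. Every other player earns $1$ from one designated strategy and $0$ from the rest.

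Let $\mathcal B$ be the open ball of radius $1/2$ around $v^*$. All strict inequalities of $v^*$ hold throughout $\mathcal B$. Let $a^*$ consist of $s$, $o$ and the designated strategies. It is a Nash equilibrium of every game in $\mathcal B$, so it is never removed.

Consider maximal removal. The first round removes player 1's pairs, which $t$ dominates, along with all spare and all non-designated strategies. In the second round $o$ dominates player 2's pairs. In the third round $s$ dominates whatever else player 1 has left. This proves part 1) of Theorem \ref{thm:bad}.

From now on we omit the other players from the notation, fixing them at their designated strategies. Given integers $0=x_0<x_1<x_2<\cdots$, let $Q=\{(x_k,x_{k+1}):k\ge0\}$. Call the sequence a \textbf{staircase} for $u\in\mathcal B$ if
\[
u_1(x_k,y)<u_1(x_{k+1},y)\quad\text{for all }k\ge1\text{ and all }y\in\{o\}\cup Q.
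\]
A staircase allows the following three nested steps.
\begin{enumerate}
\item[1)] Remove all spare and non-designated strategies, and player 1's pairs outside $Q$.
\item[2)] Remove player 2's pairs outside $Q$, which $o$ now dominates.
\item[3)] Remove $t$, which $x_1$ now dominates, and every $x_k$ with $k\ge1$, which $x_{k+1}$ dominates.
\end{enumerate}
Continue in any way until a nested outcome is reached. We claim that neither player ever loses a pair in $Q$. Consider a round in which both still have all of $Q$, and let $p\in Q$. For player 2, $p$ is the best reply to $p$. For player 1, $p$ does better than $s$ and every other pair against $p$. Each remaining number $x$ lies strictly between two consecutive terms of the staircase, and against that pair $p$ does better than $x$. So no remaining strategy dominates $p$, which proves the claim.

Thus there is a nested outcome in which player 1's pairs are exactly those in $Q$, although all of them are dominated in the original game. Different staircases give different outcomes. Appendix \ref{app:bad} shows that the games with $2^{\aleph_0}$ staircases are residual in $\mathcal B$.
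\end{example}

\begin{example}[Same outcome, different sequences]\label{ex:seq}
Crescenzi (2026) distinguishes equality of outcomes from equality of the classes $\E^N$ and $\E^U$. This distinction also survives genericity. Modify $v^*$ so that player 2 always earns $0$ from a pair. In the ball of radius $1/2$ around the new game, $o$ dominates all her other strategies, so $\{a^*\}$ is the only nested outcome. The argument of Appendix \ref{app:bad} uses only player 1's payoffs. Hence a residual set of games in this ball have a staircase, and the three steps above are still available. After these steps, player 1's pairs are dominated by $t$ but by no remaining strategy. Removing them is a universal step that is not nested, so $\E^N(u)\ne\E^U(u)$.
\end{example}

\section{An alternative space of games}\label{sec:borel}

When strategy sets are uncountable, most games in $\G$ are not measurable, and one may wonder whether the results depend on this. Suppose $I$ is finite and each $A_i$ is a Polish space. Let $\G_B\subseteq\G$ be the closed subspace of games with Borel payoff functions.

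\begin{proposition}\label{prop:borel}
Theorems \ref{thm:all}, \ref{thm:bad} and \ref{thm:tfae} and Corollary \ref{cor:oi} hold with $\G_B$ in place of $\G$. Furthermore, let $\sigma$ be a rule and let $\theta$ be a countable ordinal. For every $u$ in an open and dense subset of $\G_B$, the terms of $\sigma^N(u)$ with index at most $\theta$ are $\delta$-bounded for a common $\delta>0$. In these games $\sigma^N(u)$ and $\sigma^U(u)$ agree through round $\theta$, and if $\sigma^N(u)$ ends by then, it ends at $\hat R^U(u)$.
\end{proposition}

\begin{proof}
See Appendix \ref{app:borel}.
\end{proof}

The case $\theta=\omega$ covers sequences of the length considered by Dufwenberg and Stegeman (2002). We do not know whether Theorem \ref{thm:rule} holds in $\G_B$ without a countable bound on the number of rounds.

\section{Discussion}\label{sec:disc}

\subsection{Epistemic foundations}

Chen, Long and Luo (2007, Theorem 4) identify $\hat R^U(u)$ with the set of profiles compatible with common knowledge of rationality, where a rational player avoids strategies that are dominated given what she knows. Theorem \ref{thm:rule} transfers this characterization to the nested procedure, under any fixed rule, in an open and dense set of bounded games. Theorem \ref{thm:bad} shows why the rule has to be fixed first. An analyst who may tailor the order to the fine details of the payoffs can retain dominated strategies in a residual subset of an open ball.

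\subsection{Related dominance relations}

Let $R$ be $\delta$-bounded and let $0<\varepsilon\le\delta$. By (B1), each strategy in $R_i\setminus M_i(u,R)$ is beaten by at least $\varepsilon$ throughout $R_{-i}$. By (B2), no member of $M_i(u,R)$ is even weakly dominated. So strict dominance, weak dominance, and dominance by a margin of $\varepsilon$ select the same strategies at $R$.

It follows that, in a game of $\OO_\sigma$, the rule $\sigma$ generates the same sequence under all three relations, provided $\varepsilon$ is small. In a game of $\OO_*$, iterated weak dominance by pure strategies is order independent. For finite games these generic coincidences hold because ties can be perturbed away. For infinite bounded games, arbitrarily close payoffs are unavoidable, and Lemma \ref{lem:ties} takes the place of that argument.

\subsection{Limits of the analysis}

Our notion of genericity is topological. It does not decide whether a particular model lies in the exceptional set. For a given game one still needs conditions such as those of Crescenzi (2026).

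Boundedness matters. If a single decision maker earns $x$ from choosing $x\in\mathbb N$, the nested procedure is order dependent in every game at finite uniform distance. Any game can be made bounded by an increasing transformation of payoffs, which leaves dominance unchanged, but the transformation does change which perturbations count as small.

Finally, our perturbations need not be continuous, and we consider dominance by pure strategies only. On discrete strategy spaces every two-player game is continuous, so Theorem \ref{thm:bad} already shows that genericity cannot replace compactness as a guarantee of order independence for continuous games. We leave open whether an analogue of Theorem \ref{thm:rule} holds among bounded continuous games on Euclidean spaces, or for dominance by mixed strategies.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:ties}}\label{app:ties}

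Number the values of $v$ as $0,1,\dots,m$ in increasing order, and let $f_i(a,y)$ be the number of the value $v_i(a,y)$. We construct the perturbation for each player separately. Fix $i$, and drop the subscript from $\kappa_i$, $K_i$, $\mathcal C_i$ and $f_i$.

\paragraph{Part 1) The bonus.} Let $\Delta$ be the set of pairs $d=(C,F)$, where $C\in\mathcal C$ and $F$ is a finite subset of $\kappa$. Write $(C,F)\le(C',F')$ if $C\supseteq C'$ and $F\subseteq F'$. Since $\mathcal C$ is a chain, $\Delta$ is a directed set. Its cardinality is $\kappa$.

Choose pairwise disjoint finite sets $B_d$, for $d=(C,F)\in\Delta$, such that $B_d\subseteq C$ and $|B_d|=2^{2^{|F|}}$. This can be done by a recursion of length $\kappa$, because at each step fewer than $\kappa$ profiles have been used and $|C|\ge\kappa$. Fix a bijection $y\mapsto\varphi_y$ from $B_d$ to the set of all functions from $\{0,1\}^F$ to $\{0,1\}$.

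Since $|K|\le2^\kappa$, there is a map $e:A_i\to\{0,1\}^\kappa$ that is injective on $K$. Define
\[
r(a,y)=\begin{cases}\varphi_y\big(e(a)|_F\big)&\text{if }y\in B_{(C,F)}\text{ for some }(C,F)\in\Delta,\\ 0&\text{otherwise.}\end{cases}
\]
For distinct $a,b\in K$, let $Y_{ab}=\{y:r(a,y)=1,\ r(b,y)=0\}$. If $F$ contains a coordinate at which $e(a)$ and $e(b)$ differ, then exactly one quarter of all functions $\varphi$ take the value $1$ at $e(a)|_F$ and $0$ at $e(b)|_F$. Therefore
\begin{equation}\label{eq:quarter}
|Y_{ab}\cap B_d|=\tfrac14|B_d|\quad\text{for all sufficiently large }d\in\Delta.
\end{equation}

\paragraph{Part 2) The penalty.} For $a\in A_i$, define
\[
h_d(a)=\frac1{|B_d|}\sum_{y\in B_d}f(a,y),\qquad h(a)=\inf_{d_0\in\Delta}\ \sup_{d\ge d_0}h_d(a)\in[0,m],
\]
and put
\begin{equation}\label{eq:pert}
w_i(a,y)=v_i(a,y)+\eta\,\big(r(a,y)-2\lfloor4h(a)\rfloor\big).
\end{equation}
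Here $\eta>0$ is the same for all players. The factor multiplying $\eta$ is an integer between $-8m$ and $1$. So $w$ is simple, and $\|w-v\|\to0$ as $\eta\to0$. Take $\eta$ small enough that $\|w-v\|<\gap(v)/2$.

\paragraph{Part 3) Verification.} Let $R\in\mathcal R$, and let $a,b\in M_i(v,R)$ be distinct. By Lemma \ref{lem:simple}, part 2), it suffices to find $y\in R_{-i}$ with $w_i(a,y)>w_i(b,y)$. If $v_i(a,y)>v_i(b,y)$ for some $y\in R_{-i}$, that profile will do. So assume $f(a,\cdot)\le f(b,\cdot)$ on $R_{-i}$. Since $b$ does not dominate $a$, the set of ties
\[
Z=\{y\in R_{-i}:f(a,y)=f(b,y)\}
\]
is non-empty. Since $R_{-i}$ contains a member of $\mathcal C$, we have $B_d\subseteq R_{-i}$ for all sufficiently large $d$. In particular, $h(a)\le h(b)$. There are two cases.
\begin{itemize}
\item Some $y$ belongs to $Z\cap Y_{ab}$. Then \eqref{eq:pert} and $h(a)\le h(b)$ give $w_i(a,y)-w_i(b,y)\ge\eta$.
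\item $Z\cap Y_{ab}$ is empty. Then $f(b,y)\ge f(a,y)+1$ for all $y\in Y_{ab}\cap R_{-i}$. By \eqref{eq:quarter}, $h_d(b)\ge h_d(a)+1/4$ for all sufficiently large $d$. Hence $h(b)\ge h(a)+1/4$, and so $\lfloor4h(b)\rfloor\ge\lfloor4h(a)\rfloor+1$. For any $y\in Z$, \eqref{eq:pert} now gives $w_i(a,y)-w_i(b,y)\ge\eta(-1+2)=\eta$.
\end{itemize}
In both cases we have found the required profile. \qed

\subsection{Proof of density in Theorem \ref{thm:rule}}\label{app:rule}

Let $\mathcal V\subseteq\G$ be open and non-empty. We find a simple game in $\mathcal V\cap\OO_\sigma$.

\paragraph{Part 1) A minimal pair.} Let $v\in\mathcal V$ be simple, with $\sigma^N(v)=\langle R^\gamma:\gamma\le\tau\rangle$, and let $\alpha\le\tau$. Call $(v,\alpha)$ \emph{admissible} if $R^\gamma$ is robustly bounded in $v$ for all $\gamma<\alpha$. The \emph{size} of the pair is the cardinality of $M(v,R^\alpha)$, a set that is non-empty by Lemma \ref{lem:simple}. Every pair $(v,0)$ is admissible. Lemma \ref{lem:open} and the persistence of strict inequalities give the following.
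\begin{itemize}
\item[($*$)] Let $(v,\alpha)$ be admissible, and let $w\in\mathcal V$ be simple with $\|w-v\|<\gap(v)/2$. Then $(w,\alpha)$ is admissible, the two nested runs agree up to and including round $\alpha$, and $M(w,R^\alpha)\subseteq M(v,R^\alpha)$.
\end{itemize}
Choose an admissible pair $(v,\alpha)$ of least size $\lambda$, and put $K_i=M_i(v,R^\alpha)$. Then $|K_i|\le\lambda$ for all $i$.

\paragraph{Part 2) Finite size.} Suppose $\lambda$ is finite. Apply Lemma \ref{lem:finite} with $T=\prod_iK_i$, choosing $w\in\mathcal V$ with $\|w-v\|<\gap(v)/2$. By ($*$), the terms of $\sigma^N(w)$ before round $\alpha$ are robustly bounded in $w$. By ($*$) and \eqref{eq:mono}, every term $R$ from round $\alpha$ on satisfies $M(w,R)\subseteq T$, so it is robustly bounded too. All terms are therefore $\gap(w)$-bounded, and $w\in\OO_\sigma$.

\paragraph{Part 3) Infinite size.} Suppose $\lambda$ is infinite. Call a set $Z$ \emph{large} if it is infinite and $2^{|Z|}\ge\lambda$. Let $\beta$ be the least ordinal with $\alpha\le\beta\le\tau$ such that $R^\beta_{-i}$ fails to be large for some $i$. If there is none, let $\beta=\tau+1$.

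We first find a simple $w\in\mathcal V$ such that
\begin{equation}\label{eq:freeze}
R^\gamma\text{ is robustly bounded in $w$ and }M(w,R^\gamma)=M(v,R^\gamma)\quad\text{for all }\gamma<\beta.
\end{equation}
If $\beta=\alpha$, take $w=v$. Otherwise let $\mathcal R=\{R^\gamma:\alpha\le\gamma<\beta\}$. For each $i$, let $\kappa_i$ be the least cardinality of a set $R_{-i}$ with $R\in\mathcal R$, and let $\mathcal C_i$ consist of those sets $R_{-i}$, $R\in\mathcal R$, that have cardinality $\kappa_i$. We check the hypotheses of Lemma \ref{lem:ties}.
\begin{itemize}
\item The members of $\mathcal C_i$ are large, so $\kappa_i$ is infinite and $|K_i|\le\lambda\le2^{\kappa_i}$.
\item The chain $\mathcal C_i$ is well-ordered by reverse inclusion. Each member that has a successor contains a point missing from that successor. These points are distinct and lie in the first member, so $|\mathcal C_i|\le\kappa_i$.
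\item For $R\in\mathcal R$, the set $R_{-i}$ either belongs to $\mathcal C_i$ or comes before all its members in the run. In both cases it contains a member of $\mathcal C_i$. Also $M_i(v,R)\subseteq K_i$, by \eqref{eq:mono}.
\end{itemize}
Take the resulting $w$ in $\mathcal V$, with $\|w-v\|<\gap(v)/2$. Then \eqref{eq:freeze} holds for $\alpha\le\gamma<\beta$ by Lemma \ref{lem:ties}, and for $\gamma<\alpha$ by Lemma \ref{lem:open}.

At each $R^\gamma$ with $\gamma<\beta$, the strategies in $R_i^\gamma$ that are dominated by a member of $R^\gamma_i$ are those outside $M_i(v,R^\gamma)$. This is so in $v$ by Lemma \ref{lem:simple} and \eqref{eq:inside}, and in $w$ by \eqref{eq:freeze}. By induction, $\sigma$ sees the same histories in both games before round $\beta$. If $\beta=\tau+1$, the two runs are identical, so $w\in\OO_\sigma$ and we are done.

It remains to rule out $\beta\le\tau$. In that case $(w,\beta)$ is admissible, and the term of $\sigma^N(w)$ in round $\beta$ is $R^\beta$. Choose $i$ such that $Z=R^\beta_{-i}$ is not large. Let $T\subseteq A_i$ contain exactly one strategy for each function $w_i(a,\cdot)$ on $Z$. Since $w$ is simple, $T$ is finite if $Z$ is finite, and $|T|\le2^{|Z|}$ otherwise.

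Obtain $w'$ from $w$ by adding a small positive constant to player $i$'s payoffs from the strategies in $T$. By ($*$), the pair $(w',\beta)$ is admissible and has the same term $R^\beta$. In $w'$, each strategy outside $T$ is dominated relative to $Z$ by its representative. Together with \eqref{eq:inside}, this gives
\[
M(w',R^\beta)\subseteq T\times Z.
\]
If $Z$ is finite, so is this set. If $Z$ is infinite, its cardinality is at most $2^{|Z|}<\lambda$. In both cases $(w',\beta)$ has size less than $\lambda$, contrary to the choice of $\lambda$. \qed

\subsection{Proof of Theorem \ref{thm:bad}}\label{app:bad}

We use the notation of Example \ref{ex:bad}. Let $\mathcal X$ be the set of $u\in\mathcal B$ for which there are integers $0=x_0<x_1<\cdots$ such that every infinite subsequence starting with $x_0$ is a staircase for $u$. By that example, each game in $\mathcal X$ has at least $2^{\aleph_0}$ nested outcomes. We show that $\mathcal X$ is residual in $\mathcal B$, using two classical results.
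\begin{itemize}
\item \emph{Ramsey's theorem} (Ramsey, 1930). If the three-element subsets of an infinite set are colored with finitely many colors, then there is an infinite subset all of whose three-element subsets have the same color.
\item \emph{The Banach--Mazur theorem} (Kechris, 1995, Theorem 8.33). Let two movers alternately choose non-empty open sets $\mathcal B\supseteq\mathcal V_1\supseteq\mathcal W_1\supseteq\mathcal V_2\supseteq\mathcal W_2\supseteq\cdots$. If the second mover has a strategy that guarantees $\bigcap_k\mathcal W_k\subseteq\mathcal X$, then $\mathcal X$ is residual in $\mathcal B$.
\end{itemize}

\paragraph{Part 1) The second mover's strategy.} Put $x_0=0$ and $N_0=\mathbb N$. Before her $k$th move, the second mover has chosen $x_0<\dots<x_{k-1}$ and an infinite set $N_{k-1}$ of integers above $x_{k-1}$. Let
\[
Y_k=\{o\}\cup\{(x_j,x_l):0\le j<l<k\}.
\]
Given $\mathcal V_k$, she picks a simple game $v\in\mathcal V_k$. She colors each triple $x<m<n$ in $N_{k-1}$ by the list consisting of $v_1(x,(m,n))$ and the numbers $v_1(x,y)$ for $y\in Y_k$. There are finitely many colors, so some infinite $H\subseteq N_{k-1}$ has all its triples of one color. She sets $x_k=\min H$ and $N_k=H\setminus\{x_k\}$.

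For every $x\in N_k$ we then have $v_1(x_k,y)=v_1(x,y)$ whenever
\begin{equation}\label{eq:cols}
y\in Y_k,\quad\text{or}\quad y=(m,n)\text{ with }m,n\in N_k\text{ and }x<m<n.
\end{equation}
She lowers all of player 1's payoffs from $x_k$ by an amount $\eta>0$, small enough that the resulting game $w$ is still in $\mathcal V_k$. Finally she plays
\[
\mathcal W_k=\{u\in\mathcal V_k:\|u-w\|<\eta/2\}.
\]
Every $u\in\mathcal W_k$ satisfies $u_1(x_k,y)<u_1(x,y)$ for all $x\in N_k$ and all $y$ as in \eqref{eq:cols}.

\paragraph{Part 2) The strategy wins.} Let $u\in\bigcap_k\mathcal W_k$, and take an infinite subsequence of $x_0,x_1,\dots$ that starts with $x_0$. Let $x_k<x_l$ be consecutive terms of the subsequence, with $k\ge1$. Let $y$ be either $o$ or a pair $(m,n)$ of consecutive terms of the subsequence. We must show that $u_1(x_k,y)<u_1(x_l,y)$.

All terms after $x_k$ belong to $N_k$. If $y=o$, or $n<x_k$, or $m>x_l$, then \eqref{eq:cols} holds with $x=x_l$, and the inequality follows from Part 1). Three pairs remain, and in $v^*$ they give the following payoffs.
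\[
\begin{array}{c|ccc}
 & n=x_k & (m,n)=(x_k,x_l) & m=x_l\\ \hline
v_1^*(x_k,y)&5&4&3\\
v_1^*(x_l,y)&6&5&4
\end{array}
\]
These strict inequalities hold throughout $\mathcal B$. So the subsequence is a staircase, and $u\in\mathcal X$. \qed

\subsection{Proof of Proposition \ref{prop:borel}}\label{app:borel}

Rounding preserves measurability, so simple Borel games are dense in $\G_B$. Suppose that in Lemma \ref{lem:ties} the game $v$ is Borel and every $\kappa_i$ is $\aleph_0$. We can take $e$ to be a Borel injection of $A_i$ into $\{0,1\}^{\omega}$. The set $\Delta$ is countable, so $h$ is Borel. The function $r$ is Borel in $a$ for each $y$, and it vanishes outside a countable set of profiles $y$. Hence the game $w$ in \eqref{eq:pert} is Borel.

The proofs of Theorems \ref{thm:all}, \ref{thm:bad} and \ref{thm:tfae} use Lemma \ref{lem:ties} only in this case. Their other perturbations add constants to the payoffs from finitely many strategies, and the game $v^*$ is Borel. So these proofs go through in $\G_B$. Corollary \ref{cor:oi} follows from Theorem \ref{thm:all}, because $\hat R^U(u)$ is a nested outcome on $\OO$.

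For the claim about $\sigma$ and $\theta$, openness and the last sentence follow from Lemma \ref{lem:open}. For density, repeat Appendix \ref{app:rule} with simple Borel games, replacing $\tau$ by $\min\{\tau,\theta\}$ throughout. Now $\lambda\le2^{\aleph_0}$, so a set is large exactly when it is infinite. In Part 3), apply Lemma \ref{lem:ties} with $\kappa_i=\aleph_0$ and with the countable chain $\mathcal C_i=\{R^\gamma_{-i}:\alpha\le\gamma<\beta\}$. The set $T$ at the end of Part 3) is finite. Hence all games constructed in the proof are Borel. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Apt (2007). The many faces of rationalizability. \emph{The B.E. Journal of Theoretical Economics} 7. arXiv:cs/0608011.
\item Carbonell-Nicolau (2010). Essential equilibria in normal-form games. \emph{Journal of Economic Theory} 145, 421--431.
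\item Chen, Long and Luo (2007). Iterated strict dominance in general games. \emph{Games and Economic Behavior} 61, 299--315.
\item Crescenzi (2026). Nested removal of strictly dominated strategies in infinite games. \emph{Mathematical Social Sciences}, 102552. arXiv:2501.17685.
\item Dufwenberg and Stegeman (2002). Existence and uniqueness of maximal reductions under iterated strict dominance. \emph{Econometrica} 70, 2007--2023.
\item Gilboa, Kalai and Zemel (1990). On the order of eliminating dominated strategies. \emph{Operations Research Letters} 9, 85--89.
\item Hausdorff (1936). \"Uber zwei S\"atze von G. Fichtenholz und L. Kantorovitch. \emph{Studia Mathematica} 6, 18--19.
\item Hsieh, Qian and Qu (2023). Iterated bounded dominance. \emph{Economics Letters} 232.
\item Jackson (1992). Implementation in undominated strategies: A look at bounded mechanisms. \emph{Review of Economic Studies} 59, 757--775.
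\item Kechris (1995). \emph{Classical Descriptive Set Theory}. Springer.
\item Khan, Pedersen and Stinchcombe (2026). All games have equilibria. arXiv:2607.15452.
\item Lipman (1994). A note on the implications of common knowledge of rationality. \emph{Games and Economic Behavior} 6, 114--129.
\item Luo, Qian and Qu (2020). Iterated elimination procedures. \emph{Economic Theory} 70, 437--465.
\item Manili (2026). Cited from the account in Crescenzi (2026).
\item Qian and Qu (2025). Pathologies of iterated strict dominance revisited. \emph{Economics Letters} 247, 112178.
\item Ramsey (1930). On a problem of formal logic. \emph{Proceedings of the London Mathematical Society} 30, 264--286.
\item Wu and Jiang (1962). Essential equilibrium points of $n$-person non-cooperative games. \emph{Scientia Sinica} 11, 1307--1322.
\end{list}

\end{document}
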